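# A Dimension-Free 1/T Rate Forces Mirror Descent: A Converse Theorem for Smooth Statewise Actors

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy mirror descent (PMD) returns a policy with loss $O(1/T)$ after $T$ rounds, with a constant independent of the number of states. We prove a converse. Consider any fixed actor that maps a state's policy row and critic row to a new policy row, is smooth up to the boundary of the simplex, and never lowers the critic's score. Run it from the uniform policy, with exact evaluation or with one exact Bellman backup per round. Unless the actor agrees with mirror descent to first order in the critic, its worst-case loss on $S$-state MDPs is $\Omega(\min\{S,\log T\}/T)$ at every discount factor sufficiently close to one.

The condition is also sufficient for softmax actors that ignore common shifts, ignore actions of zero probability, and improve in proportion to the critic's variance. If such an actor has at least three actions and scores equal values equally, it has a dimension-free $1/T$ rate at every discount exactly when its linearization is that of $\operatorname{softmax}(\log\pi+\eta Q)$ with constant $\eta$. Explicit perturbations of PMD show that the lower bound is tight in $T$, and tight in $S$ up to a logarithm.

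## 1. Introduction

A learned policy update is trained on a few small environments and then frozen. Whether it keeps working on larger ones depends on which properties of the target algorithm it has retained. Sui, Tang and Chen [1] study this question for softmax attention and the update
$$\operatorname{PMD}_\eta(\pi,Q)=\operatorname{softmax}(\log\pi+\eta Q).$$
They bound the loss of the returned policy by local implementation errors. They also argue that task performance does not reveal which update is being run, and their experiments retrain the actor at each state count.

Exact PMD needs no retraining: its $O(1/T)$ bound does not involve the state count [2–5]. We ask which other frozen actors have this guarantee. Among smooth improving actors, only those that are mirror descent to first order can have it.

There are three results. **First**, every other actor in this class has worst-case loss at least of order $\min\{S,\log T\}/T$ at discounts near one. No softmax form, metric or variational structure is assumed; the mirror map is recovered from the performance guarantee. **Second**, for regular softmax actors, first-order agreement with mirror descent is sufficient, which gives an exact characterization. **Third**, PMD with a step size that varies only in the interior of the simplex nearly attains the lower bound.

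## 2. Related Work

Agarwal et al. [2] proved the dimension-free $O(1/T)$ rate for natural policy gradient. Lan [3] and Xiao [4] treated general mirror maps. Liu, Li and Wei [5] obtained the same rate with a one-step critic, within the framework of Geist et al. [6]. Recent work gives further guarantees for these algorithms [7, 8], and mirror learning [9] gives asymptotic convergence for a wider family. These are all sufficiency results. Attention-based implementations of policy evaluation and improvement appear in [1, 10, 11].

The closest lower bound is that of Li et al. [12], who show that vanilla softmax policy gradient can take exponential time. It concerns one algorithm, which lies outside our class. We borrow its idea of making a state turn away from an action whose value has not yet been learned. The $\gamma^k$ lower bound of Johnson et al. [13] applies to PMD itself, so it does not separate PMD from other updates.

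| Work | Updates covered | Conclusion |
|---|---|---|
| [2–5] | mirror descent | dimension-free $O(1/T)$ |
| [12] | softmax policy gradient | exponential lower bound |
| [1] | inexact PMD | loss bounded by residuals |
| This paper | smooth improving statewise actors | dimension-free $O(1/T)$ implies first-order mirror descent |

Our geometric step has predecessors in optimization. Alvarez, Bolte and Brahic [14] characterize Hessian metrics by an integrability property, and Cheung and Piliouras [15] relate bounded regret to lossless dynamics. Lemma 6 is a version of these ideas. The new difficulty is that an MDP has no adversary: its critic increases monotonically and is generated by the actor itself. We show that a fixed MDP can nevertheless exploit any failure of integrability.

## 3. Statewise actors and the closed loop

Fix $A\ge2$ actions. Let $\Delta$ be the probability simplex, $\Delta^\circ$ its relative interior, $u$ the uniform distribution, and $e_a$ the vertices. An **actor** is a map $\Phi:\Delta\times\mathbb R^A\to\Delta$ that is $C^\infty$ up to the boundary and satisfies
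$$\langle\Phi(\pi,q)-\pi,\;q\rangle\ge0\qquad\text{for all }\pi,q.\tag{1}$$
Write $G(\pi)=\partial_q\Phi(\pi,0)$.

We call $\Phi$ a **mirror actor** if there is a smooth $h$ on $\Delta^\circ$, with positive definite Hessian on the tangent space $\mathbf 1^\perp$, such that $G=(\nabla^2h)^{-1}$ on $\mathbf 1^\perp$. Equivalently, at each interior $\pi$,
$$\Phi(\pi,q)=\arg\max_p\big\{\langle p,q\rangle-h(p)+\langle\nabla h(\pi),p\rangle\big\}+O(\|q\|^2)\qquad(q\to0).$$
The step size is absorbed into $h$.

MDPs are finite, with rewards in $[0,1]$, discount $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. Starting from the uniform policy, every state is updated by
$$\pi_{k+1}(\cdot\mid s)=\Phi\big(\pi_k(\cdot\mid s),Q_k(s,\cdot)\big).$$
All results hold for each of two critics:

- the **exact critic**, $Q_k=Q^{\pi_k}$;
- the **one-step critic** of [1, 5], with $Q_0=0$ and $Q_{k+1}=r+\gamma P\langle\pi_{k+1},Q_k\rangle$.

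Let $\mathcal L_\gamma(S,T)$ be the supremum of $\|Q^\star-Q^{\pi_T}\|_\infty$ over MDPs with at most $S$ states. The actor has a **dimension-free $1/T$ rate** if $\sup_{S,T}T\,\mathcal L_\gamma(S,T)<\infty$ for every $\gamma$.

## 4. Returned-policy loss identifies mirror descent

**Theorem 1 (Converse).** *Suppose an actor is not a mirror actor. There are $\gamma_0<1$, $c>0$ and $n_0$, depending only on the actor, such that for all $\gamma\in[\gamma_0,1)$ and $S,T\ge n_0$,*
$$\mathcal L_\gamma(S,T)\ge c\,\frac{\min\{S,\log T\}}{T}.$$

Thus any bound of the form $C/T$ for such an actor needs $C=\Omega(S)$, at one fixed discount factor. The proof is in Appendices B and C.

### 4.1 An exact characterization for softmax actors

Sufficiency needs some control of large inputs, since (1) allows an actor to stall on them. A **regular softmax actor** has the form $\Phi_a(\pi,q)\propto\pi_ae^{f_a(\pi,q)}$, with $f$ smooth on $\Delta\times\mathbb R^A$, and satisfies:

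- **(R1)** Score differences $f_a-f_{a'}$ do not change when a constant is added to $q$.
- **(R2)** If $\pi_a=0$, score differences between the other actions do not depend on $q_a$.
- **(R3)** For each $B$ there is $c_B>0$ with $\langle\Phi(\pi,q)-\pi,q\rangle\ge c_B\operatorname{Var}_\pi(q)$ whenever $\|q\|_\infty\le B$.

For example, $f=\eta(\pi)q$ is regular for every smooth positive $\eta$ on $\Delta$.

**Theorem 2 (Characterization).** *A regular softmax actor has a dimension-free $1/T$ rate if and only if it is a mirror actor.*

**Corollary 3 (Identification of entropic PMD).** *Let $A\ge3$. Suppose a regular softmax actor has $f_a=f_{a'}$ whenever $q_a=q_{a'}$. It has a dimension-free $1/T$ rate if and only if there is a constant $\eta>0$ such that $f(\pi,q)=\eta q+O(\|q\|^2)$, modulo $\mathbf 1$, at every $\pi$.*

Both are proved in Appendix D.

### 4.2 The cost of a policy-dependent step

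**Theorem 4 (Sharpness).** *Let $A\ge3$ and $f=\eta(\pi)q$, where $\eta$ is smooth, positive and nonconstant on $\Delta$, but constant on its boundary. For each $\gamma$ sufficiently close to one and all large $S,T$,*
$$c\,\frac{\min\{S,\log T\}}{T}\le\mathcal L_\gamma(S,T)\le C_\gamma\,\frac{\min\{S\log S,\log T\}}{T}.$$

In particular, the step $\eta(\pi)=\eta_0(1+\zeta\prod_a\pi_a)$ has worst-case loss $\Theta(\log T/T)$ over all MDPs, for every $\zeta>0$ and every discount above a threshold depending on the actor. The proof is in Appendix E.

## 5. How an MDP exploits the actor

For small critic values, the policy follows the flow $\dot\pi=G(\pi)q$. Apart from degenerate cases that already fail with three states, an actor that is not mirror descent can be driven around a closed loop with positive regret. The construction makes the MDP supply the inputs for this loop.

Call the value deficit of a state, summed over rounds, its *area*. A *timer* is a state whose best action leads to a state of area about $\alpha$, and whose other actions are worse by a small amount $y$. The deficit first pushes the timer away from its best action. The flow is reversible, so the timer needs about $\alpha/y$ rounds to return. Its own deficit is therefore close to a rectangle of area $\alpha$, with a width that we can choose.

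Random transitions mix $O(\alpha)$ timers into monotone staircases. The differences between these staircases drive one new state around the loop $\Omega(\alpha)$ times. This multiplies the area by a constant factor that outweighs discounting. Repetition produces area $n$ with $O(n)$ states and a time dilation of $e^{O(n)}$. A last timer turns that area into loss of order $n/T$ at round $T$.

## 6. Scope and Boundaries

**First**, the actor is fixed, statewise and memoryless. Step-size schedules, hidden states and sampled critics are not covered. **Second**, some smoothness is necessary: the greedy actor converges geometrically and has no linearization at ties. **Third**, the theorems identify only the linearization, and the constant in Theorem 2 is not claimed to be polynomial in $H$. **Fourth**, the separation is logarithmic in $T$, so the factor $S$ appears only after exponentially many rounds. Theorem 4 shows that this is unavoidable. We make no claim that the trained network of [1] satisfies our hypotheses.

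## 7. Discussion

**What performance reveals.** A finite benchmark need not determine an update rule. A $1/T$ guarantee over all state counts and discounts does determine its first-order geometry. Under the hypotheses of Corollary 3, it determines the linearization up to one number.

**What to measure in a learned actor.** The actors in Section 4.2 converge to PMD with all derivatives on bounded inputs as $\zeta\to0$, and none has a dimension-free $1/T$ rate. No positive tolerance on the one-step residual can therefore certify that rate. The relevant property is whether $G^{-1}$ is a Hessian, which an architecture can enforce by parametrizing $h$.

## 8. Conclusion

Mirror descent is known to be sufficient for a dimension-free $1/T$ rate. For smooth improving statewise actors it is also necessary, to first order. At discounts near one, every other such actor pays a factor of order at least $\min\{S,\log T\}$.

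---

## Appendix A. Monotonicity

Define the deficit, the improvement and the area by
$$D_k(s)=V^\star(s)-\langle\pi_k,Q_k\rangle(s),\quad I_k(s)=\langle\pi_{k+1}-\pi_k,Q_k\rangle(s),\quad U_K(s)=\sum_{k<K}D_k(s).$$

**Lemma 5.** *For either critic, $0\le Q_k\le Q_{k+1}$ and $Q_k\le Q^{\pi_k}$. Moreover,*
$$D_k-D_{k+1}\ge I_k\ge0,\qquad \gamma PD_k\le Q^\star-Q_k\le\gamma PD_{k-1}\quad(k\ge1\text{ in the latter}).\tag{2}$$

*Proof.* For the exact critic, this follows from (1) and the policy improvement theorem. For the one-step critic, $Q_1=r\ge Q_0$. If $Q_k\ge Q_{k-1}$, then
$$\langle\pi_{k-1},Q_{k-1}\rangle\le\langle\pi_k,Q_{k-1}\rangle\le\langle\pi_k,Q_k\rangle\le\langle\pi_{k+1},Q_k\rangle.$$
This gives $Q_{k+1}\ge Q_k$ and (2). It also gives $Q_k\le r+\gamma P\langle\pi_k,Q_k\rangle$, and iterating this inequality yields $Q_k\le Q^{\pi_k}$. ∎

Fix an optimal action $b_s$ at each state. Put $v_k(s)=Q_k(s,b_s)-\langle\pi_k,Q_k\rangle(s)$ and $R=\max_sU_T(s)$. Since $D_k(s)=v_k(s)+(Q^\star-Q_k)(s,b_s)$, Lemma 5 gives
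$$\|Q^\star-Q^{\pi_T}\|_\infty\le\frac RT,\qquad(1-\gamma)R\le H+\max_s\sum_{k<T}v_k(s),\tag{3}$$
$$\sum_{k<T}|v_k(s)|\le2R+H,\qquad|v_k(s)|\le\|D_{k-1}\|_\infty,\qquad\sum_kI_k(s)\le H.\tag{4}$$

## Appendix B. Loops and mirror maps

Apply (1) to $c\mathbf 1+tq$ and let $t\downarrow0$. Since $q$ is arbitrary, $\Phi(\pi,c\mathbf 1)=\pi$. Hence $G\mathbf 1=0$ and $\langle q,Gq\rangle\ge0$.

If $\pi_a=0$, the nonnegative function $\Phi_a(\pi,\cdot)$ has a minimum at $0$, so its derivative vanishes there. Therefore
$$(G(\pi)q)_a=\pi_a\langle m_a(\pi),q\rangle$$
with $m_a$ smooth. The flow $\dot\pi=G(\pi)q$ thus exists for all time and preserves $\Delta^\circ$. Denote its time-one map by $\varphi_q$; its time-$t$ map is $\varphi_{tq}$.

Call the actor **nondegenerate** if:

- **(N1)** $\langle\varphi_{tq}(u),q\rangle\to\max_aq_a$ as $t\to\infty$, for every $q$;
- **(N2)** $\langle m_a(e_b),e_b\rangle<0$ for all $a\ne b$.

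A *path* starts at $u$ and follows finitely many inputs $q^1,q^2,\dots$, each for unit time. It is a *loop* if it ends at $u$. Its regret against action $b$ is
$$\sum_j\int_0^1\big(q^j_b-\langle\pi^j(t),q^j\rangle\big)\,\mathrm dt,$$
where $\pi^j$ is the $j$th segment. Adding constants to the inputs changes neither the path nor the regret.

**Lemma 6.** *A nondegenerate actor that is not a mirror actor has a loop with positive regret against some action.*

*Proof.* Suppose there is no such loop. Negating the inputs and reversing their order negates the regret. So every loop has zero regret against every action.

Take inputs in $\mathbf 1^\perp$. Comparing regrets against different actions shows that every loop has $\sum_jq^j=0$, and hence also $\sum_j\int\langle\pi^j,q^j\rangle=0$. On the set $O$ of endpoints of paths, the functions
$$\theta(\pi)=\sum_jq^j,\qquad\Psi(\pi)=\sum_j\int_0^1\langle\pi^j(t),q^j\rangle\,\mathrm dt$$
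therefore do not depend on the path to $\pi$.

For $\pi\in O$ we have $\theta(\varphi_q(\pi))=\theta(\pi)+q$. This rules out $G(\pi)q=0$ for nonzero $q\in\mathbf 1^\perp$. Thus $q\mapsto\varphi_q(\pi)$ is a local diffeomorphism at $0$. It follows that $O$ is open, that $\theta$ and $\Psi$ are smooth, and that
$$\mathrm d\theta=G^{-1}\mathrm d\pi,\qquad\mathrm d\Psi=\langle\pi,\mathrm d\theta\rangle.$$
Set $h=\langle\pi,\theta\rangle-\Psi$. Then $\nabla h=\theta$ and $\nabla^2h=G^{-1}$. So $G$ is symmetric on $\mathbf 1^\perp$. Being invertible and positive semidefinite, it is positive definite.

It remains to show $O=\Delta^\circ$. Let $p(x)=\varphi_x(u)$ and $\psi(x)=\Psi(p(x))$ for $x\in\mathbf 1^\perp$. Since $\theta(p(x))=x$, we have $\mathrm d\psi=\langle p,\mathrm dx\rangle$ and $\nabla^2\psi=G(p)\succ0$.

Fix $\pi\in\Delta^\circ$. By (N1), $p$ takes values arbitrarily near each vertex. Choose such values $p^1,\dots,p^A$ whose convex hull contains $\pi$ in its relative interior. Convexity gives $\psi(x)\ge\max_a\langle p^a,x\rangle-C$. Hence $\psi(x)-\langle\pi,x\rangle$ is coercive, and its minimizer satisfies $p(x)=\pi$. So $O=\Delta^\circ$ and $\Phi$ is a mirror actor, a contradiction. ∎

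## Appendix C. Complete proof of the converse

### C.1 Conventions

Let $\gamma\ge1/2$, and set
$$n=\lfloor c_*\min\{S,\log T\}\rfloor,\qquad\varepsilon=T^{-3/4}.$$
Constants $c,C$ depend only on the actor. The constant $c_*$ is chosen last, so small that each factor $e^{Cn}$ below is at most $T^{1/8}$ and the $O(n)$ states used number at most $S$. The notation $o(1)$ refers to $n\to\infty$, uniformly in $T$, $\gamma$ and the stage of the construction. All $\ell^1$ norms are over rounds $k<T$.

We start from an absorbing state with zero reward and add states one at a time. Fix a distinguished action $b$. To add a state with **gap** $y\ge0$, choose transitions into the existing states. Then choose rewards so that $Q^\star(b)=\bar V+y$ and $Q^\star(a)=\bar V$ for $a\ne b$, where $\bar V$ is the largest existing optimal value.

These rewards are nonnegative. All rewards and values are bounded by the sum of the gaps, which will be at most $\varepsilon$. Adding a state does not affect the iterates at existing states. By (2), at the new state $s$,
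$$\ell_k(a):=V^\star(s)-Q_k(s,a)=y\,\mathbf 1\{a\ne b\}+\gamma(PD_k)(s,a)+\mathrm{err}_k(a),\qquad\|\mathrm{err}(a)\|_{\ell^1}\le2\varepsilon.\tag{5}$$
Also $D_k(s)=\langle\pi_k,\ell_k\rangle$.

Taylor's theorem gives $\pi_{k+1}=\pi_k+G(\pi_k)Q_k+O(\varepsilon^2)$ at each state. Suppose that on $[k_0,k_1)\subset[0,T)$,
$$Q_k=\delta_kq+\xi_k\pmod{\mathbf 1},\qquad\|q\|\le C,\quad|\delta_k|\le C\varepsilon,$$
where $\delta_k$ may have either sign. The flow obeys the same recursion without $\xi_k$, up to $O(\varepsilon^2)$ per round. The discrete Grönwall inequality gives
$$\big\|\pi_{k_1}-\varphi_{(\sum\delta_k)q}(\pi_{k_0})\big\|\le Ce^{C\sum|\delta_k|}\Big(\sum\|\xi_k\|+T^{-1/2}\Big).\tag{6}$$

### C.2 From area to returned-policy loss

**Lemma 7.** *If all values are at most $\varepsilon/2$ and $U_T(s)\ge n$, then adding two states gives $\|Q^\star-Q^{\pi_T}\|_\infty\ge n/(24T)$.*

*Proof.* Add a state with gap $y=n/(4T)$. Action $b$ leads to $s$ with the probability $w$ satisfying $\gamma wU_T(s)=yT$. All remaining transitions go to the absorbing state.

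Apply (5) and (6) with $q=e_b$ and $\delta_k=y-\gamma wD_k(s)$. Here $\sum\delta_k=0$ and $\sum|\delta_k|\le n/2$, so $\pi_T=u+o(1)$ at the new state. Its value loss is at least $y(1-\pi_T(b))\ge y/3$. A second state leading to it has action-value loss at least $\gamma y/3$. ∎

### C.3 Degenerate actors

Suppose (N1) fails for some $q$, which we may take in $[0,1]^A$. The function $\langle\varphi_{tq}(u),q\rangle$ is nondecreasing, so it stays below $\max q-c$. Use one state with rewards $(n/T)q$ followed by absorption. By (6), its loss at round $T$ is at least $cn/(2T)$. Adding a state that leads to it proves Theorem 1 in this case.

Suppose (N2) fails for $a\ne b$. Use one state with rewards $ye_b$, where $y=\varepsilon/2$. Put $g_k=1-\pi_k(b)$ and $F=\sum_{k<T}yg_k$. Since $m_a$ is Lipschitz,
$$\pi_{k+1}(a)\ge\pi_k(a)(1-Cyg_k)-Cy^2.$$
Thus $g_k\ge\pi_k(a)\ge e^{-2CF}/A-CT^{-1/2}$ for $k<T$. Summing gives
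$$F\ge\tfrac12T^{1/4}\big(e^{-2CF}/A-CT^{-1/2}\big),$$
so $F\ge c\log T$. The area of the state is $F+O(\varepsilon)\ge n$, and Lemma 7 applies.

From now on the actor is nondegenerate. By Lemma 6, fix an action $b$ and a loop with regret $g>0$ against $b$. Let
$$\sigma(x)=\varphi_{xe_b}(u)_b.$$
This function is Lipschitz and nondecreasing. By (N1), $\sigma(-\infty)=0$ and $\sigma(\infty)=1$. By (N2), the latter convergence is exponential. Hence
$$c_0:=\int_0^\infty(1-\sigma(x))\,\mathrm dx\in(0,\infty).$$

### C.4 Settling

**Lemma 8.** *There are $\rho_0,\lambda>0$ with the following property. Suppose $\|\pi_{k_0}-u\|\le\rho_0$, and $Q_k=\delta_ke_b+\xi_k$ modulo $\mathbf 1$ on $[k_0,T)$, where $0\le\delta_k\le\varepsilon$ and $\sum\|\xi_k\|\le\rho_0$. Then for $k_0\le k\le T$,*
$$1-\pi_k(b)\le C\exp\Big(-\lambda\sum_{k_0\le j<k}\delta_j\Big)+CT^{-1/2}.$$

*Proof.* Put $g_k=1-\pi_k(b)$. By (N2), there are $\bar g,\lambda>0$ such that, whenever $g_k\le\bar g$,
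$$g_{k+1}\le g_k(1-\lambda\delta_k+C\|\xi_k\|)+C\varepsilon^2.$$
The flow from $u$ reaches $1-\pi_b\le\bar g/8$ in a fixed time. For small $\rho_0$, (6) and continuity of the flow give $g_k\le\bar g/4$ when $\sum\delta_j$ first reaches that time. The recursion then keeps $g_k\le\bar g$ and yields the bound. Before that time the bound holds by enlarging $C$. ∎

Call the MDP **settled at $K$** if each added state $s$, with gap $y_s$, satisfies
$$\sum_{K\le k<T}y_s\big(1-\pi_k(b\mid s)\big)\le n^{-2}.$$
Unroll (5) through the acyclic MDP. This bounds $\|D_k\|_\infty$ by the sum over states of $y_s(1-\pi_k(b\mid s))$ and of the error terms. An MDP with $O(n)$ states that is settled at $K$ therefore satisfies
$$\sum_{K\le k<T}\|D_k\|_\infty=o(1).\tag{7}$$

In the next two lemmas, the MDP has $O(n)$ states and is settled at $K\ge1/\varepsilon$. We fix a state $s$ with $\alpha:=\gamma U_K(s)\le n$. Section C.7 checks that all times used are at most $T$.

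### C.5 Timers

For $0\le y\le1/(Kn^2)$, the **timer** $s_y$ is a new state with gap $y$. Action $b$ leads to $s$, and the other actions lead to the absorbing state. Write
$$\phi_y(k)=y\big(1-\sigma(yk-\alpha)\big).$$

**Lemma 9.** *There is a sequence $z_k$, independent of $y$, such that*
$$\|D(s_y)-z-\phi_y\|_{\ell^1}=o(1).$$
*If $y>0$, then for $3n/y\le K'\le T$ the timer meets the settling condition at $K'$, and $U_{K'}(s_y)=\alpha+c_0+o(1)$.*

*Proof.* Put $z_k=\gamma D_k(s)\,\sigma(-\gamma U_k(s))$ for $k<K$, and $z_k=0$ afterwards. By (5), up to an $\ell^1$ error $O(\varepsilon)$,
$$D_k(s_y)=\pi_k(b)\,\gamma D_k(s)+y(1-\pi_k(b)).\tag{8}$$
By (6), as long as $yk\le3n$,
$$\pi_k(b)=\sigma\big(yk-\gamma U_k(s)\big)+O(T^{-1/4}).$$

On $[0,K)$ we have $yk\le n^{-2}$. The first term of (8) is then within $O(1/n)$ of $z$ in $\ell^1$. The second term and $\phi_y$ both sum to $o(1)$.

On $[K,T)$, the first term sums to $o(1)$ by (7), and $\gamma U_k(s)=\alpha+o(1)$. Shifting a bounded monotone function by $o(1)$ changes it by $o(1)$ in $L^1$. Thus the second term is within $o(1)$ of $\phi_y$ in $\ell^1$ up to time $3n/y$.

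For later times, apply Lemma 8 from round $\max\{K,\lceil\alpha/y\rceil\}$, when the policy is $u+o(1)$. Take $\delta_k=y$; the perturbation has total size $o(1)$ by (7). We obtain
$$\sum_{3n/y\le k<T}y(1-\pi_k(b))\le Ce^{-\lambda n}+CT^{-1/4}\le n^{-2}.$$
The tail of $\phi_y$ is also $o(1)$. Finally, Riemann summation gives the area
$$\int_{-\alpha}^0\sigma+\int_{-\alpha}^\infty(1-\sigma)+o(1)=\alpha+c_0+o(1).\qquad∎$$

### C.6 Amplification

**Lemma 10.** *There are constants $\alpha_0$, $\mu>0$ and $\gamma_0<1$ such that the following holds for $\alpha\ge\alpha_0$, $\gamma\ge\gamma_0$ and large $n$. One can add at most $C\alpha$ states, each with gap at most $1/(Kn^2)$, so that the MDP is settled at some $K'\le Kn^6e^{C\alpha}$ and contains a state $s'$ with*
$$U_{K'}(s')\ge(1+\mu)U_K(s).$$

*Proof.* **Step 1: the desired inputs.** Normalize all inputs to have $b$-coordinate zero. Say the loop has $m-1$ segments, with inputs bounded by $B/3$ in sup norm.

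By (N1), $G(u)$ is invertible on $\mathbf 1^\perp$. So $q\mapsto\varphi_{-q}(u)$ has a smooth local inverse $\mathcal K$. For $\pi$ near $u$, it satisfies
$$\varphi_{\mathcal K(\pi)}(\pi)=u,\qquad\|\mathcal K(\pi)\|\le C\|\pi-u\|.$$
Using a cutoff, extend $\mathcal K$ continuously to $\Delta$, with values in $\mathcal B=\{q:q_b=0,\ \|q\|_\infty\le B/3\}$.

Let $\kappa=1/(12Bm)$, $\nu=\lfloor\kappa\alpha\rfloor$ and $N=m\nu$. The list $q^1,\dots,q^N$ consists of $\nu$ periods. Each period has one *correction input* from $\mathcal B$, chosen in Step 4, followed by the inputs of the loop. Put $q^0=0$.

**Step 2: the new states.** For $0\le j\le N$ set
$$\tau_j=2^jKn^3,\qquad y_j=\alpha/\tau_j,\qquad y_*=\alpha/(n^2\tau_N).$$
Add the timers with gaps $y_0,\dots,y_N$, $y_*$ and $0$. Define
$$w_{ja}=\frac{B-2q^j_a+q^{j+1}_a}{\alpha}\quad(j<N),\qquad w_{Na}=\frac{2(B-q^N_a)}{\alpha}.$$
These weights lie in $[0,3B/\alpha]$, and $\sum_jw_{ja}\le1/2$ when $\alpha_0\ge12B$.

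Let $J_0=[0,\tau_0)$ and $J_i=[\tau_{i-1},\tau_i)$, so that $|J_i|=\tau_i/2$ for $i\ge1$. The weights telescope:
$$\sum_jw_{ja}\,y_j\,\mathbf 1\{k<\tau_j\}=\frac{2(B-q^i_a)}{\tau_i}\qquad(k\in J_i).\tag{9}$$

Put $w_*=1-\sum_jw_{jb}$. Add $s'$ with gap $\gamma w_*y_*$. Each action $a$ leads to $s_{y_j}$ with probability $w_{ja}$. With the remaining probability, action $b$ leads to $s_{y_*}$ and the other actions lead to the timer with gap $0$. By (5) and Lemma 9, up to $o(1)$ in $\ell^1$,
$$\frac{\ell_k(a)}{\gamma}=z_k+\sum_jw_{ja}\phi_{y_j}(k)+\begin{cases}w_*\phi_{y_*}(k),&a=b,\\ w_*y_*,&a\ne b.\end{cases}\tag{10}$$

**Step 3: the actual inputs.** Let $\chi(x)=|\mathbf 1\{x\ge0\}-\sigma(x)|$. Then
$$\big|\phi_{y_j}(k)-y_j\mathbf 1\{k<\tau_j\}\big|=y_j\,\chi(y_jk-\alpha).$$
Also $\omega(\alpha):=\alpha^{-1}\int_{-\alpha}^\infty\chi$ tends to $0$ as $\alpha\to\infty$. Replace each $\phi_{y_j}$ in (10) by its rectangle. Up to $o(1)$, the resulting $\ell^1$ error for each action is bounded as follows.

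- On $J_i$ with $i\ge1$, it is at most $3B\omega(\alpha)$. Indeed, the ranges $[\alpha(2^{i-j-1}-1),\alpha(2^{i-j}-1))$ of $y_jk-\alpha$ are disjoint for different $j$.
- On $J_0$, it is at most $3B\big(\omega(\alpha)+\sum_{j\ge1}2^{-j}\sigma(-\alpha/2)\big)$.
- On $[\tau_N,T)$, it is at most $(3B/\alpha)\sum_{j\ge0}\int_{\alpha(2^j-1)}^\infty\chi\le C/\alpha$.

The two cases in (10) differ by at most $y_*\tau_N\le1/n$ in $\ell^1[0,\tau_N)$.

Fix a small constant $\rho>0$. Take $\alpha_0$ and $n$ large, and $\gamma_0$ close to one. By (9) and (10), at $s'$ and modulo $\mathbf 1$,
$$Q_k=\begin{cases}q^i/|J_i|+\xi_k,&k\in J_i,\quad0\le i\le N,\\ \gamma w_*y_*\,\sigma(y_*k-\alpha)\,e_b+\xi_k,&\tau_N\le k<T,\end{cases}\tag{11}$$
where $\sum\|\xi_k\|\le\rho$ on each of these $N+2$ intervals. This holds for every choice of the correction inputs.

**Step 4: choosing the corrections.** Map a choice of corrections in $\mathcal B^\nu$ to the values of $\mathcal K$ at the resulting policies of $s'$ at the starts of the $\nu$ periods. Rewards and transitions depend continuously on the corrections, so this is a continuous self-map of $\mathcal B^\nu$. By Brouwer's theorem it has a fixed point, which we use to define the MDP.

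By (6), the first period starts within $C\rho$ of $u$. Whenever a period starts within $C\rho$ of $u$, its correction has size $O(\rho)$ and sends the exact flow to $u$. The flow then traces the loop and returns to $u$. Applying (6) to the $m$ segments, the actual policy stays within $C\rho$ of this flow, with a constant independent of the starting error.

By induction, every period starts and ends within $C\rho$ of $u$. For small $\rho$, each period therefore contributes at least $g-C\rho\ge g/2$ to
$$\sum_k\big(Q_k(b)-\langle\pi_k,Q_k\rangle\big).\tag{12}$$

**Step 5: settling and area.** Let $K'=\lceil3n/y_*\rceil$. For $\alpha_0\ge4$, we have $K'\le Kn^62^N$. All timers are settled at $K'$. For small $\rho$, Lemma 8 applies to $s'$ from round $\tau_N$. For $k\ge\alpha/y_*$, the coefficient of $e_b$ in (11) is at least $y_*/(4A)$. So the settling sum of $s'$ is at most $Ce^{-cn}+CT^{-1/4}\le n^{-2}$.

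The area $U_{K'}(s')$ equals $\sum_{k<K'}\ell_k(b)$ plus the sum (12) over $k<K'$. Action $b$ leads with probability one to timers of positive gap. By Lemma 9, the first sum is thus at least $\gamma\alpha$. By (11), the intervals $J_0$ and $[\tau_N,K')$ contribute at least $-C\rho$ to (12). For large $\alpha_0$,
$$U_{K'}(s')\ge\gamma\alpha+\nu g/2-C\rho\ge\gamma\,(\gamma+\kappa g/4)\,U_K(s).$$
Take $\mu=\kappa g/8$ and $\gamma_0$ sufficiently close to one. ∎

### C.7 Iteration

Start with the absorbing state and $K=\lceil1/\varepsilon\rceil$. Increase $\gamma_0$ so that $(1-\gamma_0)\alpha_0\le c_0/8$.

While $\gamma U_K(s)<\alpha_0$, replace $s$ by its timer with gap $1/(Kn^2)$, and replace $K$ by $3n^3K$. By Lemma 9, each such step increases the area by at least $c_0/2$. This phase takes $O(1)$ steps.

Now apply Lemma 10 until the area is at least $n$. The successive values of $\alpha$ grow geometrically and are at most $n$. There are therefore $O(\log n)$ applications, and the values of $\alpha$ sum to $O(n)$. Consequently:

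- the MDP has $O(n)$ states;
- the gaps sum to $O(\varepsilon/n)\le\varepsilon/2$;
- every settling time used is at most $\lceil T^{3/4}\rceil\,n^{O(\log n)}e^{O(n)}\le T$.

The standing assumptions thus hold at every stage. Lemma 7 completes the proof of Theorem 1. ∎

## Appendix D. Complete proof of the characterization

Necessity in Theorem 2 is Theorem 1. For sufficiency, let $\Phi$ be a regular softmax mirror actor. Constants may now depend on $\gamma$, but not on the MDP or on $T$. By (R3) and (4), at every state
$$\sum_k\operatorname{Var}_{\pi_k}(Q_k)\le C.\tag{13}$$

**Step 1: convergence is uniform over MDPs.** Fix an action $b$ and $\delta>0$. Write $v=q_b-\langle\pi,q\rangle$, and let $\Lambda(\pi,q)=f_b-\log\langle\pi,e^f\rangle$ be the increment of $\log\pi_b$. Consider the compact set where $\|q\|_\infty\le H$ and $v\ge\delta$.

At a point of this set with $\operatorname{Var}_\pi(q)=0$, we have $\pi_b=0$. Apply (R3) at $(1-t)\pi+te_b$, divide by $t$, and let $t\downarrow0$. This gives $e^\Lambda-1\ge c_Hv>0$. By compactness,
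$$\Lambda\ge c_\delta-C_\delta\operatorname{Var}_\pi(q)$$
on the whole set, with $c_\delta>0$.

Suppose $k_1>k_0$ and $D_{k_1}(s)>\gamma\|D_{k_0}\|_\infty+\delta$. By (2), $v_k(s)\ge\delta$ for $k_0<k\le k_1$. Summing the increments of $\log\pi_k(b_s\mid s)$ and using (13),
$$0\ge-\log A-C(k_0+1)+c_\delta(k_1-k_0)-C_\delta C.$$
This bounds $k_1$ in terms of $k_0$ and $\delta$ alone. For larger $k_1$ we therefore have $\|D_{k_1}\|_\infty\le\gamma\|D_{k_0}\|_\infty+\delta$. Iterating shows that $\|D_k\|_\infty\to0$ uniformly over MDPs.

**Step 2: the score Jacobian is invertible on all of $\Delta$.** Let $M(\pi)=\partial_qf(\pi,0)$, acting on $\mathbb R^A/\mathbb R\mathbf 1$. Then $G=(\operatorname{diag}\pi-\pi\pi^\top)M$, and (R3) gives $\langle q,Gq\rangle\ge c\operatorname{Var}_\pi(q)$.

If $\pi_a=0$, then (R2) gives $Me_a=\eta_ae_a$ for a scalar $\eta_a$. Take $q=e_a$ in the variance inequality at interior points, divide by $\pi_a$, and pass to the limit. This shows $\eta_a\ge c$.

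Now suppose $Mq=0$. Then $q$ is constant on the support of $\pi$, and we may take that constant to be zero. So $Mq=\sum_{a:\pi_a=0}\eta_aq_ae_a$, which forces $q=0$.

**Step 3: a potential.** The variance inequality bounds $\nabla^2h$ by a constant times the Hessian of negative entropy. Hence $C\sum_a\pi_a\log\pi_a-h$ is convex, and so $h$ is bounded above. By convexity of $h$, the function
$$W_b(\pi)=\langle\nabla h(\pi),\pi-e_b\rangle-h(\pi)$$
is at least $-\sup h$. In logit coordinates $x$, its differential is $\langle\pi-e_b,M^{-1}\mathrm dx\rangle$. With $\pi^t\propto\pi e^{tf(\pi,q)}$, define
$$\Xi(\pi,q):=W_b(\Phi(\pi,q))-W_b(\pi)+v=\int_0^1\big\langle\pi^t-e_b,\,M(\pi^t)^{-1}f(\pi,q)\big\rangle\,\mathrm dt+v.$$

The right side is smooth on $\Delta\times\mathbb R^A$ and invariant under shifts of $q$. It vanishes at $q=0$ together with its $q$-gradient. If $a\ne b$ and $\pi_a=0$, it does not depend on $q_a$. Indeed, changing $q_a$ changes $f$ by a multiple of $e_a$, modulo $\mathbf 1$. This leaves $\pi^t$ fixed, and $\langle\pi^t-e_b,M(\pi^t)^{-1}e_a\rangle=0$ by Step 2.

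Put $p_a=\pi_a$ for $a\ne b$, and $p_b=1$. Smoothness in $\pi$ now gives, for bounded $q$,
$$|\partial_{q_a}\partial_{q_{a'}}\Xi|\le C\min\{p_a,p_{a'}\}\le C\sqrt{p_ap_{a'}}.$$
Center $q$ so that $\langle\pi,q\rangle=0$. Taylor's theorem yields
$$|\Xi(\pi,q)|\le C\big(v^2+\operatorname{Var}_\pi(q)\big).\tag{14}$$

**Step 4: summation.** Sum (14) along the trajectory at $s$, with $b=b_s$. The potential telescopes, and (13) gives
$$\sum_{k<T}v_k(s)\le C+C\sum_{k<T}v_k(s)^2.$$
By Step 1 and (4), for each $\delta>0$ the last sum is at most $C_\delta+\delta(2R+H)$. Insert this in (3) and take $\delta$ small enough to absorb the term in $R$. Then $R\le C$, and the loss is at most $C/T$. ∎

**Proof of Corollary 3.** The linear functional $q\mapsto(Mq)_a-(Mq)_{a'}$ vanishes when $q_a=q_{a'}$. It therefore equals $\eta_{aa'}(\pi)(q_a-q_{a'})$. Summing around any three distinct actions shows that all these coefficients agree. So $M=\eta(\pi)\,\mathrm{Id}$, and $\eta>0$ by (R3).

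For a mirror actor, $\mathrm d(\nabla h)=\mathrm dx/\eta$ in logit coordinates. Exactness gives $\mathrm d(1/\eta)\wedge\mathrm d(x_a-x_{a'})=0$ for all $a,a'$. Since $A-1\ge2$, the function $\eta$ is constant. Conversely, constant $\eta$ gives a mirror actor with $h=\eta^{-1}\sum_a\pi_a\log\pi_a$. Now apply Theorem 2. ∎

## Appendix E. Complete proof of sharpness

By the preceding argument, the actor in Theorem 4 is not a mirror actor. Theorem 1 gives the lower bound.

For the upper bound, let $\eta_0$ be the boundary value of $\eta$, and write $\pi'=\Phi(\pi,q)$. Nonnegativity of $\mathrm{KL}(\pi'\|\pi)$ gives
$$\log(\pi'_b/\pi_b)\ge\eta(\pi)\big(q_b-\langle\pi',q\rangle\big).$$
Also $|\eta(\pi)-\eta_0|\le C\min_a\pi_a$, and $(\min_a\pi_a)(\max q-\min q)^2\le2\operatorname{Var}_\pi(q)$. Together with (R3), these imply
$$\eta_0(v_k-I_k)\le\log\frac{\pi_{k+1}(b_s)}{\pi_k(b_s)}+C\sqrt{I_k}.$$
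By (3) and (4),
$$R\le C+C\max_s\sum_{k<T}\sqrt{I_k(s)}.\tag{15}$$
We may assume $R\ge2$.

Fix $s$. For each dyadic level $t\le2H$, let $N_t$ count the rounds $k<T$ with $t/2<D_k(s)\le t$. By (2), the improvements in those rounds sum to at most $t$. Cauchy–Schwarz gives
$$\sum_{k<T}\sqrt{I_k(s)}\le\sum_t\sqrt{tN_t},\qquad\text{while}\qquad\sum_ttN_t\le2R.\tag{16}$$

**Dependence on $T$.** Since $N_t\le T$, the levels $t<1/T$ contribute $O(1)$ to $\sum_t\sqrt{tN_t}$. There are $O(\log T)$ other levels, and they contribute $O(\sqrt{R\log T})$. By (15), $R\le C\log T$.

**Dependence on $S$.** Let $\mathcal G$ consist of $H$ and the positive gaps $V^\star(s')-Q^\star(s',a)$. It has at most $SA+1$ elements.

We have $\|D_k\|_\infty\le R/k$ for $1\le k\le T$. So an action with gap $\Gamma$ has critic advantage at most $-\Gamma/2$ once $k\ge2R/\Gamma$. By Jensen's inequality, its probability then falls by a factor $e^{-c\Gamma}$ per round. It is therefore at most $e^{-c\Gamma k}$ for $CR/\Gamma\le k\le T$.

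For a level $t$, let $\Gamma$ be the least element of $\mathcal G$ exceeding $t/(4H)$. By (2),
$$\|D_k\|_\infty\le\gamma\|D_{k-1}\|_\infty+\max_{s'}\sum_a\pi_k(a\mid s')\big(V^\star(s')-Q^\star(s',a)\big).$$
Unroll this over the last $\lfloor k/2\rfloor$ rounds. Gaps below $\Gamma$ contribute at most $t/4$. The initial term is at most $CHe^{-cHk}$, for a suitable $c$ depending on $\gamma$. The function $x\mapsto xe^{-cxk}$ decreases for $x\ge1/(ck)$. Hence
$$\|D_k\|_\infty\le t/4+C\Gamma e^{-c\Gamma k}\qquad(CR/\Gamma\le k\le T).$$
It follows that
$$tN_t\le C\,\frac t\Gamma\Big(R+\log\big(2+\Gamma/t\big)\Big).$$

For each $\Gamma$, the associated levels with $t<\Gamma/R^2$ contribute $O(1)$ to $\sum_t\sqrt{tN_t}$. Only $O(\log R)$ associated levels remain, because $t<4H\Gamma$. Now (15) and (16) give
$$R\le CS+C\sqrt{RS\log R}.$$
Thus $R\le CS\log S$ for $S\ge2$, and (3) completes the proof. ∎
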